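# A short proof of the 2-approximation for s–t connection with adaptability under one edge failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptable robust connection problem with one failure, we seek a smallest edge set that connects two vertices $s,t$ of an undirected graph and can be repaired with at most $r$ new edges after any single edge fails. Adjiashvili and Zenklusen gave a polynomial 2-approximation algorithm for this problem, with $r$ part of the input. Their analysis uses a characterization of the minimal solutions and a series of exchange arguments on extremal families of cycles. We give a short, self-contained proof of the same guarantee for the same algorithm. It uses one shortest-path tree and a shortest chain of its fundamental cycles.

*Keywords:* Robust optimization; s–t connectivity; Approximation algorithm; Shortest-path tree; Fundamental cycle

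## 1. Introduction

A connection between two vertices can be protected against edge failures by buying redundant edges in advance, or by adding edges once the failure is known. Adjiashvili and Zenklusen [3] combined the two options in a two-stage model. Edges bought in advance are paid for, and the repair has to stay within a fixed budget.

**Adaptable robust connection problem (ARCP):**

*Input:* An undirected graph $G=(V,E)$, distinct vertices $s,t$, and integers $f,r\ge 0$.

*Problem:* Find a smallest set $S\subseteq E$ with two properties. First, $S$ contains an $s$–$t$ path. Second, whenever at most $f$ edges are deleted from $G$, the surviving edges of $S$ together with at most $r$ other surviving edges contain an $s$–$t$ path.

This paper is about the case $f=1$. We assume that $G$ is connected and has two edge-disjoint $s$–$t$ paths. Other components are irrelevant, and without two such paths there is no solution. We write $\mathrm{OPT}$ for the optimal value. The main theorem of [3] is the following.

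**Theorem 1** (Adjiashvili and Zenklusen). *The ARCP with $f=1$ and $r$ part of the input has a polynomial 2-approximation algorithm.*

**Main contribution.** We give a simpler proof of Theorem 1, including the inequality on which it rests, [3, Theorem 14]. The algorithm is that of [3]. So is the plan of the analysis, which is to link $s$ to $t$ by cycles that use each edge of an optimal solution at most twice.

The difficulty lies in finding these cycles. In [3] they come from a family that minimizes the total number of repair edges. Four lemmas [3, Lemmas 16–19] then split and reroute its members to control how they meet the $s$–$t$ path and one another.

We take the cycles from a single tree. Give the edges of a solution length 0 and all other edges length 1, and take a shortest-path tree from $s$. Every edge of its $s$–$t$ path lies on a fundamental cycle of length at most $r$, and a shortest chain of such cycles has all the required properties. No cycle is ever modified, and no structure of minimal solutions is needed.

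Section 2 discusses earlier work. Section 3 contains the proof, followed by a brief verification that the algorithm is exact when $r=1$. Section 4 concludes.

## 2. Related work

Besides Theorem 1, Adjiashvili and Zenklusen [3] proved that the case $f=r=1$ is polynomially solvable. They also proved that, when both $f$ and $r$ are part of the input, approximation within a factor below 2 is NP-hard. We do not revisit the hardness result. We know of no proof of Theorem 1 other than theirs.

Related techniques appear in models without a repair stage. Adjiashvili [1] treats fault-tolerant paths by a shortest-path computation in an auxiliary graph, much like the one used below. For bulk-robust connection, Adjiashvili, Stiller and Zenklusen [2] replace an augmenting edge set by a collection of paths at the loss of a factor 2.

Our main tool comes from the replacement paths problem in undirected graphs. A shortest $s$–$t$ path avoiding a given edge of the shortest path can be found by examining the edges across the corresponding cut of a shortest-path tree. This idea is due to Malik, Mittal and Gupta [6] and Hershberger and Suri [4]; see Kare [5] for an exposition. Lemma 5(a) below is their argument, applied to lengths 0 and 1. Grouping vertices by the point at which they attach to the $s$–$t$ path, as in Lemma 5(b), is standard in that literature. It also resembles Mehlhorn's use of Voronoi regions for Steiner trees [7]. What we add is the observation that these tools can replace the exchange arguments of [3].

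## 3. Single edge failure

### 3.1. The feasible set

Paths and cycles are simple and are identified with their edge sets. For a path or a tree $X$, we write $X[x,y]$ for the path in $X$ between $x$ and $y$. By the definition of the problem, a set $S$ is *feasible* exactly when it contains an $s$–$t$ path and, for every edge $e$, the graph $G-e$ has an $s$–$t$ path $Q$ with $|Q\setminus S|\le r$. We use nothing else about feasible sets.

The following quantity is the *cycle recovery length* of [3].

**Definition 2.** For $u\ne v$ let
$$l_r(u,v)=\min_{p,q}\ \max\{\,|p|,\ |p|+|q|-r\,\},$$
where $p,q$ range over the pairs of edge-disjoint $u$–$v$ paths with $|p|\le|q|$. The value is $\infty$ if there is no such pair, and $l_r(u,u)=0$. Let $d_r(s,t)$ be the $s$–$t$ distance in the complete graph on $V$ with lengths $l_r$.

### 3.2. A 2-approximation algorithm for variable r

**Algorithm** (from [3]):

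1. For all $u\neq v$ joined by two edge-disjoint paths, find such paths $p,q$ with $|p|+|q|$ minimum, named so that $|p|\le|q|$. If $|q|>r$, let $A_{uv}$ be $p\cup q$ with $r$ edges of $q$ removed. Otherwise let $A_{uv}$ be a shortest $u$–$v$ path in $G$.
2. Find a shortest $s$–$t$ path $\Pi$ in the graph on $V$ whose edges are these pairs $uv$, with lengths $|A_{uv}|$.
3. Return $A=\bigcup_{uv\in\Pi}A_{uv}$.

A pair of edge-disjoint $u$–$v$ paths of minimum total length is obtained from a minimum-cost flow of value 2 with unit capacities and costs (see [8]). Hence the algorithm runs in polynomial time.

**Lemma 3.** *The set $A$ is feasible, and $|A|\le d_r(s,t)$.*

**Proof.** Let $p,q$ be the paths found for $uv$ in Step 1, and let $p',q'$ attain $l_r(u,v)$. If $|q|>r$, then $|A_{uv}|=|p|+|q|-r\le|p'|+|q'|-r$. Otherwise $|A_{uv}|\le|p'|$. Thus $|A_{uv}|\le l_r(u,v)$, which gives $|A|\le d_r(s,t)$.

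In both cases $A_{uv}$ contains a $u$–$v$ path $P_{uv}$, and each of $p,q$ has at most $r$ edges outside $A_{uv}$. The paths $P_{uv}$ for $uv\in\Pi$ form an $s$–$t$ walk $W$ in $A$. If the failing edge $e$ is not on $W$, no repair is needed. Otherwise $e\in P_{uv}$ for some $uv\in\Pi$. One of the two paths $p,q$ of this pair avoids $e$; call it $Q$. Then $(P_{uv}-e)\cup Q$ connects the two ends of $e$. Use this connection in place of every traversal of $e$ by $W$. The result is an $s$–$t$ walk in $G-e$ that uses at most $r$ distinct edges outside $A$. □

Theorem 1 therefore follows from the next statement, which is Theorem 14 of [3].

**Theorem 4.** *Every feasible set $S$ satisfies $d_r(s,t)\le 2|S|$. In particular, $d_r(s,t)\le 2\,\mathrm{OPT}$.*

Fix a feasible set $S$. Give the edges of $S$ length 0 and all other edges length 1, so that an edge set $X$ has length $\ell(X)=|X\setminus S|$. Let $T$ be a shortest-path tree of $G$ rooted at $s$, and let $\delta(x)=\ell(T[s,x])$ be the distance from $s$ to $x$. Since $S$ connects $s$ and $t$, we have $\delta(t)=0$. Hence the path $P=T[s,t]$ lies in $S$, and $\delta(x)$ is also the distance from $x$ to $t$.

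A *fundamental cycle* is the cycle of $T+g$ for an edge $g\notin T$. It contains the tree path between any two of its vertices. Call a fundamental cycle $C$ *light* if it contains a vertex of $P$ and $\ell(C)\le r$.

**Lemma 5.**

(a) *Every edge of $P$ lies on a light cycle.*

(b) *If two light cycles share a vertex, then they share a vertex of $P$.*

**Proof.** (a) Let $e\in P$, and let $Q$ be an $s$–$t$ path in $G-e$ with $\ell(Q)\le r$. Going from $s$ to $t$, the path $Q$ passes from one component of $T-e$ to the other along some edge $g$, say from $x$ to $y$. As $g\neq e$, we have $g\notin T$. The fundamental cycle $C$ of $g$ contains $e$ and is contained in $T[s,x]\cup\{g\}\cup T[s,y]$. Therefore
$$\ell(C)\le\delta(x)+\ell(g)+\delta(y)\le\ell(Q[s,x])+\ell(g)+\ell(Q[y,t])=\ell(Q)\le r.$$

(b) Let $x$ be a common vertex, and let $z$ be the first vertex of $P$ on the tree path from $x$ to $s$. Every tree path from $x$ to a vertex of $P$ passes through $z$. Each of the two cycles contains such a path, so both contain $z$. □

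**Proof of Theorem 4.** By Lemma 5(a), there is a sequence of light cycles $C_1,\dots,C_m$ such that $s$ is on $C_1$, $t$ is on $C_m$, and consecutive cycles share a vertex. Choose one with $m$ minimum. Then $C_i$ and $C_j$ are vertex-disjoint for $j\ge i+2$, since otherwise the cycles between them could be dropped. So every edge lies on at most two of the cycles.

Set $w_0=s$ and $w_m=t$. For $0<i<m$, Lemma 5(b) provides a vertex $w_i$ of $P$ on both $C_i$ and $C_{i+1}$. The cycle $C_i$ contains $T[w_{i-1},w_i]\subseteq P\subseteq S$, so its shorter arc between $w_{i-1}$ and $w_i$ has at most $|C_i\cap S|$ edges. Since $C_i$ is light, also $|C_i|-r\le|C_i\cap S|$. Taking the two arcs as $p$ and $q$ in Definition 2 gives $l_r(w_{i-1},w_i)\le|C_i\cap S|$, which also holds trivially if $w_{i-1}=w_i$. Hence
$$d_r(s,t)\le\sum_{i=1}^m l_r(w_{i-1},w_i)\le\sum_{i=1}^m|C_i\cap S|\le 2|S|. \qquad\square$$

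This completes the proof of Theorem 1. The cycles $C_i$ are simple, so Theorem 4 remains true if Definition 2 is restricted to internally vertex-disjoint paths.

### 3.3. The case r = 1

The same algorithm also gives the other algorithmic result of [3]. The argument below condenses [3, Section 3.2] and is not needed for Theorem 1.

**Theorem 6** (Adjiashvili and Zenklusen). *For $f=r=1$ the algorithm returns an optimal solution.*

**Proof.** By Lemma 3, it suffices to show $d_1(s,t)\le|S|$ for every feasible $S$. Let $U$ be the vertex set of the component of $(V,S)$ containing $s$ and $t$, so that $|U|-1\le|S|$. An $s$–$t$ path with at most one edge outside $S$ has all its vertices in $U$. Hence no single edge separates $s$ from $t$ in the induced subgraph $G[U]$. By Menger's theorem, $G[U]$ has two edge-disjoint $s$–$t$ paths $p,q$. Choose them with $|p|+|q|$ minimum.

Their common vertices $s=w_0,\dots,w_m=t$ occur in the same order on both. Indeed, if $x$ preceded $y$ on $p$ and followed it on $q$, then $p[s,x]\cup q[x,t]$ and $q[s,y]\cup p[y,t]$ would contain a shorter pair. The subpaths $p_i,q_i$ between $w_{i-1}$ and $w_i$ give $l_1(w_{i-1},w_i)\le|p_i|+|q_i|-1$. As $p\cup q$ has $|p|+|q|-m+1$ vertices, all in $U$, we obtain
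$$d_1(s,t)\le|p|+|q|-m\le|U|-1\le|S|. \qquad\square$$

## 4. Conclusions

For one edge failure, the factor 2 of [3] follows from two facts. Short repairs can be found among the fundamental cycles of one shortest-path tree, and a shortest chain of these cycles uses no edge more than twice.

The following questions from [3] are not settled here.

- Can the ARCP with $f=1$ and arbitrary $r$ be solved exactly in polynomial time?
- What is its complexity for fixed $f\ge2$? Lemma 5(a) uses the fact that a single failure splits $T$ into only two parts, so the argument does not carry over directly.
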